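# A Stochastic Augmented Lagrangian Method with Optimal Sampling Exponent on Riemannian Hilbert Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expectation over a Riemannian manifold of finite or infinite dimension under finitely many deterministic constraints. Geiersbach, Suchan and Welker showed that the feasible limit points of a stochastic augmented Lagrangian method satisfy exact or asymptotic KKT conditions. We modify their method and obtain a global rate with the optimal exponent. Suppose that the problem is smooth and coercive, that a feasible point is known, and that a Palais–Smale and Fredholm condition holds, which is automatic in finite dimensions. Then, almost surely, limit points exist, all of them are feasible asymptotic KKT points, and the KKT residual after $N$ stochastic gradients is at most $N^{-1/2+o(1)}$. No constraint qualification, second-order sufficient condition, convexity, analyticity or Łojasiewicz inequality is required. The proof rests on a quantitative Sard theorem for augmented Lagrangians with unbounded penalties and multipliers. We verify the assumptions for a shape optimization problem with a random PDE.

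**AMS subject classifications.** 49Q10, 90C15, 90C30, 58K05, 65K05

## 1 Introduction

This paper concerns problems of the type

$$
\min_{u\in\mathcal U}\ \{j(u):=\mathbb E[J(u,\xi)]\}\quad\text{s.t.}\quad h_i(u)=0\ \ (i\in\mathcal E),\qquad h_i(u)\le 0\ \ (i\in\mathcal I).\tag{P}
$$

The unknown $u$ lies on a Riemannian manifold $\mathcal U$, the vector $\xi$ is random, and the constraints $h=(h_1,\dots,h_n)$ are deterministic. In shape optimization, $\mathcal U$ has infinite dimension and each stochastic gradient of $j$ requires PDE solves. Constraints such as volume and perimeter are cheap to evaluate. We therefore measure cost by the number $N$ of stochastic gradient evaluations, which we call samples.

A stochastic augmented Lagrangian method for (P) was introduced by Geiersbach, Suchan and Welker [11]. They assume a positive injectivity radius and bounded iterates. Their main result, [11, Theorem 2.2], says that limit points are Karush–Kuhn–Tucker (KKT) points if the penalty stays bounded. Otherwise, those limit points that are feasible are asymptotic KKT (AKKT) points. The theorem does not provide limit points or a rate. The local rate in [11, Theorem 2.3] counts outer iterations. It needs a primal–dual error bound and inner errors that are small relative to the unknown KKT residual.

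Sample complexity has since been studied extensively in Euclidean space. Under a global error bound for the constraints, Lu, Mei and Xiao [16] reach a KKT residual $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ samples, or $\tilde O(\varepsilon^{-3})$ if the stochastic gradients are Lipschitz in mean square. The bound $O(\varepsilon^{-3})$ is obtained in [3, 15] under mean-square smoothness and uniformly independent constraint gradients. These exponents match dimension-free lower bounds for unconstrained problems [1]. For zero-respecting algorithms, the barrier $\varepsilon^{-3}$ persists under smoothness of any order [2].

The Monte Carlo rate $N^{-1/2}$ corresponds to $\varepsilon^{-2}$ samples. It is known at nondegenerate solutions in finite dimensions, under linear independence and second-order conditions [6, 10]. Without constraints, comparable bounds hold under convexity [9], or under a Łojasiewicz inequality together with mean-square smoothness [8]. In $\mathbb R^d$ one can also learn a $C^\sigma$ gradient on a whole ball by nonparametric regression, at a cost of about $\varepsilon^{-2-d/\sigma}$ [20]. This gives nothing when $d=\infty$.

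We show that smoothness and a Fredholm condition suffice to reach the Monte Carlo exponent. For data of class $C^{\sigma+1}$, our method almost surely needs

$$
\tilde O\big(\varepsilon^{-2-(2q+2n+1)/\sigma}\big)
$$

samples, where $q$ is the largest nullity of the Hessian of a Fritz John Lagrangian. The exponent is below $3$ as soon as $\sigma>2q+2n+1$. For $C^\infty$ data the residual is at most $N^{-1/2+o(1)}$, and no method can guarantee $o(N^{-1/2})$. The noise needs only a finite variance. Solutions may be degenerate and non-isolated, and they need not have Lagrange multipliers. To our knowledge, no exponent below $3$ was known in this generality. As in [11], the statements are asymptotic for a fixed problem. The constants depend on that problem, so there is no conflict with [1, 2].

The proof has two parts. First, we track the gradient along the path of the inner loop, at a cost governed by the length of that path. Recursive estimators of this kind come from [7] and, with Hessian-vector products, from [2]. Extrapolated query points were used in [4, 12], where the exponents $3+1/m$ of our Theorem 2.2(i) appear for unconstrained Euclidean problems.

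Second, we show that the path is short, because the augmented Lagrangian has few nearly critical values. Bounding gradient trajectories level by level is familiar from tame geometry [5]. Our count combines a finite-dimensional reduction in the manner of Smale [19] with Yomdin's polynomial approximation [21, 22]. The new step, Lemma 2.3, makes this count work although the penalty and the multipliers diverge. The safeguarded multipliers follow [11, 13], and the restart from a feasible point follows [17].

Section 2 contains the method, its analysis and the lower bound. Section 3 treats two shape optimization problems. Section 4 discusses the limits of the result.

## 2 Optimization Approach

We fix notation in Section 2.1 and state the method in Section 2.2. Section 2.3 bounds the cost of one inner loop. The main theorem is proved in Section 2.4.

### 2.1 Background and Notation

Throughout, $\mathcal U$ is a connected smooth manifold modelled on a separable Hilbert space, with a smooth strong Riemannian metric $\langle\cdot,\cdot\rangle$. Boundedness refers to the Riemannian distance. Gradients, Hessians, parallel transport and $\exp$ are those of the metric and its Levi-Civita connection; see [14].

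Let $K=\{y\in\mathbb R^n: y_i=0\ (i\in\mathcal E),\ y_i\le0\ (i\in\mathcal I)\}$, with projection $\pi_K$, and put $y^+=y-\pi_K(y)$. Thus $y_i^+=y_i$ for $i\in\mathcal E$ and $y_i^+=\max\{y_i,0\}$ for $i\in\mathcal I$. The map $y\mapsto y^+$ is positively homogeneous and nonexpansive. Define

$$
p(u)=\tfrac12\|h(u)^+\|^2,\qquad \mathcal L(u,\lambda)=j(u)+\lambda^\top h(u).
$$

We use the KKT residual of [11],

$$
r(u,\lambda)=\|\nabla_u\mathcal L(u,\lambda)\|+\|h(u)-\pi_K(h(u)+\lambda)\|.
$$

Write $h_0=j$ and $F_\nu=\sum_{i=0}^n\nu_ih_i$ for $\nu\in\mathbb R^{n+1}$. Let $\mathcal N$ be the set of unit vectors $\nu$ with $\nu_i\ge0$ for $i\in\{0\}\cup\mathcal I$.

**Definition 2.1.**

1. A pair $(u,\lambda)$ is a *KKT point* if $r(u,\lambda)=0$.
2. A feasible $\hat u$ is an *AKKT point* if there are $u^k\to\hat u$ and $\lambda^k$ such that $\|\nabla_u\mathcal L(u^k,\lambda^k)\|\to0$ and, for $i\in\mathcal I$, $\lambda_i^k\ge0$ and $\lambda_i^k\min\{h_i(u^k),0\}\to0$.
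3. A pair $(u,\nu)\in\mathcal U\times\mathcal N$ is a *Fritz John pair* if $u$ is feasible, $\nabla F_\nu(u)=0$, and $\nu_ih_i(u)=0$ for $i\ge1$.
4. The *Mangasarian–Fromovitz condition* (MFCQ) holds at a feasible $u$ if no Fritz John pair $(u,\nu)$ has $\nu_0=0$.

We will use two known results.

**Fact 1** (Yomdin [21]; see also [22, Chapter 1]). *Let $Q$ be a real polynomial of degree at most $d$ on $\mathbb R^l$, and let $\gamma,\varrho>0$. The set $\{Q(y):\|y\|\le\varrho,\ \|Q'(y)\|\le\gamma\}$ can be covered by $C(l,d)$ intervals of length $\gamma\varrho$. The number $C(l,d)$ does not depend on the coefficients of $Q$.*

**Fact 2** (Pinelis [18, Theorem 3.4], in Bernstein form). *Let $(Z_i)$ be a martingale in a separable Hilbert space with $Z_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then, for $t>0$,*

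$$
\mathbb P\Big(\sup_i\|Z_i\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+at/3)}\Big).
$$

### 2.2 Augmented Lagrangian Method with Gradient Tracking

Outer iteration $k$ uses the tolerance $\varepsilon_k=2^{-k}$, the penalty $\mu_k=4^k$, and a multiplier estimate $w^k$ from a bounded set $B\subset\mathbb R^n$. Put

$$
\Lambda_k(u)=(w^k+\mu_kh(u))^+,\qquad P_k(u)=\frac{\|\Lambda_k(u)\|^2-\|w^k\|^2}{2\mu_k},\qquad f_k=j+P_k .
$$

The function $f_k$ is the augmented Lagrangian of [11], and $\nabla f_k(u)=\nabla_u\mathcal L(u,\Lambda_k(u))$.

**Algorithm 1 (outer loop).** The input is a feasible point $u^1$, a bounded set $S_0\ni u^1$, the set $B$, and integers $m_k\ge1$. For $k=1,2,\dots$:

1. Choose $w^k\in B$ as a measurable function of the past, for example by projecting the last multiplier onto $B$.
2. If $u^k\in S_0$ and $P_k(u^k)\le1$, set $z=u^k$. Otherwise set $z=u^1$.
3. Run Algorithm 2 from $z$ with order $m=m_k$, and call its output $u^{k+1}$.
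4. Set $\lambda^{k+1}=\Lambda_k(u^{k+1})$.

The inner loop has the parameters

$$
\varepsilon=\varepsilon_k,\quad \rho=\varepsilon/k,\quad \tau=\rho^{1/m},\quad T=\lceil\tau/\rho\rceil,\quad b=k^2\rho^{-2},\quad b'=\lceil b/T\rceil .
$$

They satisfy

$$
\rho\le\tau\le1,\qquad \tau\le T\rho\le2\tau,\qquad T\le b. \tag{1}
$$

Let $\bar G_l(u)$ be the mean of $l$ fresh independent samples $\nabla_uJ(u,\xi)$, each clipped by projection onto the ball of radius $1/\rho$. Fix the finite difference weights $\gamma_0,\dots,\gamma_m$ for which $\sum_s\gamma_s\phi(s/m)=\phi'(0)$ for all polynomials $\phi$ of degree at most $m$.

The inner iterates trace a broken geodesic. We identify the tangent spaces along it by parallel transport. Likewise, a sample taken at $\exp_z(tv)$ is transported back to $z$ along that geodesic. Consecutive steps are grouped into *segments*.

**Algorithm 2 (inner loop).** Set $g=\bar G_b(z)$, $x=0$ and $i=0$. While $G:=g+\nabla P_k(z)$ satisfies $\|G\|>\varepsilon$ and $i<\rho^{-2}$, do the following.

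1. Put $v=-G/\|G\|$. Take the largest $t\in\{\rho,\rho/2,\rho/4,\dots\}$ with
$$
t\langle g,v\rangle+P_k(\exp_z(tv))-P_k(z)\le-\tfrac34t\|G\|. \tag{2}
$$
Replace $z$ by $\exp_z(tv)$ and $x$ by $x+tv$.

2. If the steps of the current segment have total length at least $\rho$, close the segment as follows. Increase $i$ by one. If $T$ divides $i$, *refresh* the estimate by setting $g=\bar G_b(z)$. Otherwise, if $x\neq0$, *update* it by adding
$$
\frac{\|x\|}{\tau}\sum_{s=0}^m\gamma_s\,\bar G_{b'}\Big(\exp_z\Big(\frac{s\tau}{m}\frac{x}{\|x\|}\Big)\Big). \tag{3}
$$
Then set $x=0$ and open a new segment.

The output is the final $z$.

The line search (2) uses no samples. Expression (3) estimates $\nabla^2j(z)x$ from stochastic gradients alone. No Lipschitz constant or variance bound enters the method.

### 2.3 Convergence of Inner Loop

**Assumption 1.** The manifold $\mathcal U$ is geodesically complete.

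This follows from a positive injectivity radius, but does not require one.

**Assumption 2.** For some integer $\sigma\ge1$:

- (i) The functions $j,h_1,\dots,h_n$ are $C^{\sigma+1}$. They and their covariant derivatives up to order $\sigma+1$ are bounded on bounded sets.
- (ii) The map $\nabla_uJ$ is jointly measurable, $\mathbb E[\nabla_uJ(u,\xi)]=\nabla j(u)$, and $\mathbb E\|\nabla_uJ(u,\xi)\|^2$ is bounded on bounded sets.
- (iii) The sublevel sets of $j+p$ are bounded.

**Assumption 3.**

- (i) (Palais–Smale) Let $(u_l)$ be bounded and $\nu^l\in\mathcal N$. If $p(u_l)\to0$, $\|\nabla F_{\nu^l}(u_l)\|\to0$ and $\nu_i^lh_i(u_l)\to0$ for $i\ge1$, then $(u_l)$ has a convergent subsequence.
- (ii) (Fredholm) At each Fritz John pair $(u,\nu)$, the Hessian $\nabla^2F_\nu(u)$ has closed range and a finite-dimensional kernel.

In finite dimensions, Assumption 3 follows from Assumption 1 by the Hopf–Rinow theorem. In particular, it is not a constraint qualification.

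Set

$$
\beta=\sup_{w\in B}\|w\|,\qquad c_0=1+\sup_{S_0}j,\qquad S=\{u: j(u)+p(u)\le c_0+\beta^2\}.
$$

The set $S$ is deterministic, closed and bounded. Under Assumption 3, the Fritz John pairs with $u\in S$ form a compact set $\mathcal F$. The nullity of Fredholm operators is upper semicontinuous, so it is bounded on $\mathcal F$. Let $q$ be the largest value of $\dim\ker\nabla^2F_\nu(u)$ on $\mathcal F$.

The letters $C$ and $c$ denote positive deterministic constants. They may depend on the problem, $B$, $S_0$, $\sigma$ and $m$. They do not depend on $k$, on $w^k$, or on the starting point of the inner loop. The same holds for the thresholds implicit in "large $k$" in this subsection.

**Lemma 2.1.** *Under Assumptions 1 and 2, each inner loop starts in $\{f_k\le c_0\}$ and ends after finitely many steps, and $\inf f_k\ge-C$. If $f_k(u)\le c_0$ and $\lambda=\Lambda_k(u)$, then $u\in S$,*

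$$
\|h(u)^+\|\le C\varepsilon_k,\qquad \|\lambda\|\le C/\varepsilon_k,\qquad |h_i(u)|\le C\varepsilon_k\ \text{ whenever }\lambda_i\ne0, \tag{4}
$$

*and*

$$
r(u,\lambda)\le\|\nabla f_k(u)\|+C\varepsilon_k. \tag{5}
$$

*These constants do not depend on $m$ or $\sigma$.*

*Proof.* Nonexpansiveness gives $\|\Lambda_k(u)-\mu_kh(u)^+\|\le\|w^k\|$. Hence $P_k\le0$ at feasible points, and the starting rule ensures $f_k(z)\le c_0$. The same inequality gives $\mu_k^2\|h^+\|^2\le2\|\Lambda_k\|^2+2\beta^2$. Therefore

$$
f_k\ge j+\tfrac{\mu_k}{2}p-\beta^2\ge j+p-\beta^2 .
$$

The right-hand side is bounded below by Assumption 2(i) and (iii).

If $f_k(u)\le c_0$, it follows that $u\in S$. Since $j$ is bounded on $S$, also $\mu_kp(u)\le C$. This proves the first two bounds in (4). If $\lambda_i\ne0$, then

$$
h_i(u)=(\lambda_i-w_i^k)/\mu_k, \tag{6}
$$

which proves the third. The $i$th component of $h-\pi_K(h+\lambda)$ is $h_i^+$ if $\lambda_i=0$, and it has modulus at most $|h_i|$ otherwise. This gives (5).

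Each segment has length less than $2\rho$, so the whole path has length at most $2/\rho$. Thus all trial geodesics lie in a bounded set. There, $\nabla P_k$ is Lipschitz along geodesics, with a constant $L_k$ say. The left-hand side of (2) has derivative $-\|G\|$ at $t=0$, so (2) holds whenever $t\le\|G\|/(2L_k)$. Every step therefore has length at least $\min\{\rho,\varepsilon/(4L_k)\}$, and the loop is finite. ∎

Next we show that the tracked gradient is accurate enough to give descent.

**Lemma 2.2.** *Let Assumptions 1 and 2 hold, let $m\le\sigma$, and let $k$ be large. Conditionally on the past, the following statements hold with probability at least $1-2^{-k}$.*

- *(a) Every inner iterate satisfies $f_k(z)\le c_0$ and $\|G-\nabla f_k(z)\|\le\varepsilon/4$.*
- *(b) A step of length $t$ decreases $f_k$ by at least $t\|G\|/2$.*
- *(c) The length $\ell_k$ of the path is at most $C/\varepsilon$, and $\|\nabla f_k(u^{k+1})\|\le2\varepsilon$.*

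*Proof.* For the analysis, halt the loop as soon as a step ends outside $S$. All path points and query points then lie within distance $1$ of $S$, where Assumption 2 gives uniform bounds.

Call the period from the initialization or a refresh until just before the next refresh an *epoch*. By (1), the number of samples in an epoch is at most

$$
b+T(m+1)b'\le(2m+3)b. \tag{7}
$$

Within an epoch, $g$ is a weighted sum of transported clipped samples. Each weight, query point and transport map is determined before the corresponding sample is drawn. Since $\|x\|<2\rho$, every weight has modulus at most $C/b$. Let $g^*$ be the same sum with exact gradients in place of the clipped samples.

*Stochastic error.* Clipping changes the mean of a sample by at most $\rho\,\mathbb E\|\nabla_uJ\|^2\le C\rho$. By (7), the absolute weights sum to at most $C$. Hence $g-g^*$ is the sum of a term of norm at most $C\rho$ and a martingale.

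The increments of this martingale are bounded by $C/(b\rho)$, and their conditional second moments sum to at most $C/b$. By Fact 2, its norm reaches $\rho$ during the epoch with probability at most $2e^{-cb\rho^2}=2e^{-ck^2}$. There are at most $1+k^24^k$ epochs. So for large $k$, with probability at least $1-2^{-k}$, we have $\|g-g^*\|\le C\rho$ throughout. We work on this event.

*Deterministic error.* At the start of an epoch, $g^*=\nabla j(z)$. If $m=1$, then $T=1$ and there are no updates. Let $m\ge2$, and consider a segment ending at $z$. Parametrize it by arc length. Let $v(t)$ be its velocity and $A(t)$ the Hessian of $j$, both in the parallel frame. The third derivative of $j$ is bounded, so the change of $\nabla j$ along the segment is

$$
\int A(t)v(t)\,dt=\nabla^2j(z)x+O(\rho^2).
$$

For $x\ne0$, let $\phi(t)$ be the gradient of $j$ at $\exp_z(tx/\|x\|)$, transported to $z$. Then $\phi'(0)=\nabla^2j(z)x/\|x\|$, and $\|\phi^{(m)}\|\le C$ on $[0,\tau]$. Taylor expansion to degree $m-1$ yields

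$$
\Big\|\frac{\|x\|}{\tau}\sum_s\gamma_s\phi(s\tau/m)-\nabla^2j(z)x\Big\|\le C\rho\tau^{m-1}.
$$

We sum over fewer than $T$ segments and use (1) and $\tau^m=\rho$. This shows that, at the start of each segment,

$$
\|g^*-\nabla j(z)\|\le CT(\rho^2+\rho\tau^{m-1})\le C\rho .
$$

Along a segment, $\nabla j$ changes by at most $C\rho$. Consequently $\|g-\nabla j\|\le C\varepsilon/k\le\varepsilon/4$ at the current iterate and along the whole of the next step, provided $k$ is large.

*Descent.* This bound and (2) give

$$
f_k(\exp_z(tv))-f_k(z)\le-\tfrac34t\|G\|+\tfrac14t\varepsilon\le-\tfrac12t\|G\| .
$$

By induction, the iterates stay in $\{f_k\le c_0\}\subset S$, so the artificial halt never occurs. This proves (a) and (b).

Summing (b) gives $\ell_k\le C/\varepsilon$. Reaching $i=\rho^{-2}$ would require $\ell_k\ge k/\varepsilon$, which is impossible for large $k$. So the loop ends with $\|G\|\le\varepsilon$, and (c) follows. ∎

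The bound $\ell_k\le C/\varepsilon$ allows the gradient to be of size $\varepsilon$ across the whole range of values of $f_k$. The next lemma excludes this for smooth data. A Sard theorem cannot usefully be applied to $f_k$ itself: its derivatives grow with $\mu_k$, and with inequality constraints it need not be $C^2$. We instead treat the multiplier as an independent variable. The large parameters then occur only as coefficients of a polynomial, on which Fact 1 does not depend.

**Lemma 2.3.** *Under Assumptions 1–3 there is $s_0\in(0,1]$ with the following property. For all large $k$, all $w^k\in B$ and all $s\in[\varepsilon_k,s_0]$, the set*

$$
\{f_k(u): f_k(u)\le c_0,\ \|\nabla f_k(u)\|\le s\}
$$

*can be covered by $Ck\,\varepsilon_k^{-2(q+n)/\sigma}$ intervals of length $s$.*

*Proof.* We drop the index $k$ from $\varepsilon$, $\mu$ and $w$. Let $f_k(u)\le c_0$ and $\|\nabla f_k(u)\|\le s$. Put

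$$
\lambda=\Lambda_k(u),\qquad \lambda_0=1,\qquad \nu=\frac{(1,\lambda)}{\|(1,\lambda)\|}\in\mathcal N .
$$

Let $R\ge1$ be the power of two with $R\le\|(1,\lambda)\|<2R$. By (4),

$$
R\le C/\varepsilon,\qquad\|\nabla F_\nu(u)\|\le s/R,\qquad p(u)\le C\varepsilon^2,\qquad|\nu_ih_i(u)|\le C\varepsilon\quad(i\ge1). \tag{8}
$$

**Step 1: Local coordinates.** Fix $(\hat u,\hat\nu)\in\mathcal F$. Take a chart into the model space $X$ that sends $\hat u$ to $0$. Let $\partial$ denote the gradient for the fixed inner product of $X$. Near $0$, the norms of $\partial F_\nu$ and $\nabla F_\nu$ are uniformly equivalent.

Since $\hat u$ is critical for $F_{\hat\nu}$, the coordinate Hessian and the covariant Hessian agree there as bilinear forms. Thus $A=\partial^2F_{\hat\nu}(0)$ is self-adjoint and Fredholm, with a kernel $Y$ of dimension at most $q$. Let $\Pi$ be the orthogonal projection onto $Y$. Then $A+\Pi$ is invertible. By the inverse function theorem,

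$$
\Theta(u,\nu)=(\partial F_\nu(u)+\Pi u,\ \nu)
$$

is a $C^\sigma$ diffeomorphism between neighborhoods of $(0,\hat\nu)$ in $X\times\mathbb R^{n+1}$. Write its inverse as $(y,\nu)\mapsto(\Phi(y,\nu),\nu)$, and set $H_i=h_i\circ\Phi$ for $0\le i\le n$.

Choose a ball $\mathcal B$ around $(0,\hat\nu)$ on which $\Phi$ and the $H_i$ have bounded derivatives up to order $\sigma$. The map $(y,\nu)\mapsto\partial F_\nu(\Phi(y,\nu))=y-\Pi\Phi(y,\nu)$ is then Lipschitz on $\mathcal B$. Choose a cube $\mathcal C\subset\mathcal B$ in the finite-dimensional space $Y\times\mathbb R^{n+1}$, centered at $(0,\hat\nu)$. Finally, choose an open neighborhood $W$ of $(\hat u,\hat\nu)$ in the domain of $\Theta$ on which $\Theta(u,\nu)\in\mathcal B$ and $(\Pi u,\nu)\in\mathcal C$.

Finitely many such sets $W$ cover $\mathcal F$. For small $s_0$ and large $k$, they contain every pair $(u,\nu)$ under consideration. Otherwise there would be pairs outside their union with $k\to\infty$ and $s\to0$. By (8) and Assumption 3(i), a subsequence would converge to a point of $\mathcal F$, which is a contradiction. It therefore suffices to treat one set $W$.

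**Step 2: Reduction to finite dimension.** For $(u,\nu)\in W$, put $x=(\Pi u,\nu)\in\mathcal C$. By (8), $\|x-\Theta(u,\nu)\|\le Cs/R$. The Lipschitz bounds on $\mathcal B$ give

$$
|H_i(x)-h_i(u)|\le Cs/R,\qquad\|\partial F_\nu(\Phi(x))\|\le Cs/R .
$$

By the chain rule, $\sum_i\nu_iH_i'(x)=\langle\partial F_\nu(\Phi(x)),\Phi'(x)\,\cdot\,\rangle$. Multiplying by $\|(1,\lambda)\|<2R$, we obtain

$$
\Big\|\sum_{i=0}^n\lambda_iH_i'(x)\Big\|\le Cs .
$$

**Step 3: Polynomial approximation.** Divide $\mathcal C$ into congruent cubes of side $\delta$, where $c\,\varepsilon^{2/\sigma}\le\delta\le\varepsilon^{2/\sigma}$. Only those that meet $\{\|\nu\|=1\}$ can contain $x$. There are at most $C\varepsilon^{-2(q+n)/\sigma}$ of these.

Parametrize the cube containing $x$ as $x_*+\delta\zeta$, with $\zeta$ in the unit cube. Let $Q_i$ be the Taylor polynomial of degree $\sigma-1$ at $0$ of $\zeta\mapsto H_i(x_*+\delta\zeta)$. The $\sigma$th derivative of this function is bounded by

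$$
C\delta^\sigma\le C\varepsilon^2\le Cs/R,
$$

where we used $s\ge\varepsilon$ and $R\le C/\varepsilon$. Hence $Q_i$ approximates the function and its first derivative within $Cs/R$. At the point $\bar\zeta$ corresponding to $x$, Step 2 gives

$$
|Q_i(\bar\zeta)-h_i(u)|\le Cs/R\quad(0\le i\le n),\qquad\Big\|\sum_{i=0}^n\lambda_iQ_i'(\bar\zeta)\Big\|\le Cs. \tag{9}
$$

**Step 4: The multiplier as a variable.** Let $I=\{i\ge1:\lambda_i\ne0\}$, and regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^n$. Using (6) in each coordinate of $I$, we find

$$
f_k(u)=j(u)+\sum_{i\in I}\lambda_ih_i(u)-\frac{\|\lambda-w\|^2}{2\mu}.
$$

For $\eta\in\mathbb R^I$, define the polynomial

$$
Q(\zeta,\eta)=Q_0(\zeta)+R\sum_{i\in I}\eta_iQ_i(\zeta)-\frac{\|R\eta-w\|^2}{2\mu}.
$$

It has degree at most $\sigma+1$ and at most $q+2n+1$ variables. The point $(\bar\zeta,\lambda/R)$ lies in a ball of fixed radius. At this point, (9) gives $|Q-f_k(u)|\le Cs$ and $\|\partial_\zeta Q\|\le Cs$. Moreover, by (6) and (9),

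$$
|\partial_{\eta_i}Q|=R\,\Big|Q_i(\bar\zeta)-\frac{\lambda_i-w_i}{\mu}\Big|=R\,|Q_i(\bar\zeta)-h_i(u)|\le Cs\qquad(i\in I).
$$

By Fact 1, $f_k(u)$ lies in a union of at most $C$ intervals of length $s$ that depends only on $Q$ and $s$.

For fixed $k$ and $w$, the polynomial $Q$ is determined by $W$, the small cube, $I$ and $R$. There are at most $2^n$ sets $I$ and, by (8), at most $Ck$ values of $R$. Multiplying these counts proves the lemma. ∎

We can now bound the cost of one inner loop.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold and let $m\le\sigma$. There is a deterministic $k_0$ such that, for $k\ge k_0$ and conditionally on the past, the following holds with probability at least $1-2^{-k}$. The inner loop of order $m$ returns a point with*

$$
f_k(u^{k+1})\le c_0,\qquad\|\nabla f_k(u^{k+1})\|\le2\varepsilon_k, \tag{10}
$$

*and it uses at most $k^8\varepsilon_k^{-a}$ samples, where $a=3+1/m$. If Assumption 3 also holds, the same is true with*

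$$
a=2+\frac1m+\frac{2(q+n)}{\sigma}. \tag{11}
$$

*Proof.* We work on the event of Lemma 2.2, which gives (10). A complete epoch has length at least $T\rho\ge\tau$. By (7), the number of samples is therefore at most

$$
Cb\,(1+\ell_k/\tau)\le Ck^5\varepsilon^{-2-1/m}(1+\ell_k). \tag{12}
$$

The first claim follows from $\ell_k\le C/\varepsilon$.

Now let Assumption 3 hold. For $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, say that a step has class $s$ if $s<\|G\|\le2s$. By Lemma 2.2(b), the steps whose class exceeds $s_0/3$ have total length at most $6(c_0-\inf f_k)/s_0\le C$. At most $k$ classes remain.

Fix a class $s\le s_0/3$. A step of this class starts at a point with $\|\nabla f_k\|\le3s$. By Lemma 2.3, the value of $f_k$ there lies in one of $Ck\varepsilon^{-2(q+n)/\sigma}$ intervals of length $3s$.

Consider the steps of class $s$ that start in one given interval. Since $f_k$ decreases at every step, all but the last of them together decrease $f_k$ by at most $3s$. By Lemma 2.2(b), their total length is at most $6$. The last one has length at most $1$. Summing over intervals and classes gives

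$$
\ell_k\le Ck^2\varepsilon^{-2(q+n)/\sigma}. \tag{13}
$$

We insert (13) into (12) and absorb the constant into one further factor $k$. ∎

**Remark.** On the event of Lemma 2.2, the constant $L_k$ in the proof of Lemma 2.1 can be taken to be $C\mu_k$. The inner loop then takes at most $C\ell_k\varepsilon_k^{-3}$ steps, each with $O(k)$ evaluations of the constraints. So the deterministic work is polynomial in $1/\varepsilon_k$.

### 2.4 Convergence of Outer Loop

Let $N_k$ be the total number of samples used in the first $k$ outer iterations. For $N_k\le N<N_{k+1}$, put

$$
r[N]=r(u^{k+1},\lambda^{k+1}).
$$

This is the true KKT residual of the latest outer iterate available after $N$ samples.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $m_k=m\le\sigma$.*

*(i) Almost surely, $(u^k)$ is bounded, every limit point of $(u^k)$ is feasible and is an AKKT point, and every limit point of $(u^k,\lambda^k)$ is a KKT point. Moreover, almost surely,*

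$$
r[N]=O\Big(\big(N^{-1}\log^8N\big)^{1/a}\Big) \tag{14}
$$

*with $a=3+1/m$.*

*(ii) Let Assumption 3 hold as well. Then, almost surely, $(u^k)$ is relatively compact and (14) holds with*

$$
a=2+\frac1m+\frac{2(q+n)}{\sigma}.
$$

*If MFCQ holds at all limit points of $(u^k)$, then $(\lambda^k)$ is bounded.*

*(iii) Let Assumption 3 hold, and let Assumption 2 hold for every $\sigma$. Then each fixed order $m$ gives $r[N]\le N^{-m/(2m+1)+o(1)}$ almost surely. Furthermore, there is a deterministic sequence $\bar m_k\to\infty$, depending on the problem, such that every deterministic choice of orders $m_k\to\infty$ with $m_k\le\bar m_k$ gives*

$$
r[N]\le N^{-1/2+o(1)}\qquad\text{almost surely.}
$$

*Proof.* By the Borel–Cantelli lemma, the conclusions of Theorem 2.1 almost surely hold for all but finitely many $k$. By Lemma 2.1, the exceptional iterations use finitely many samples. Fix such an outcome.

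**Rates in (i) and (ii).** By (5) and (10), we have $r(u^{k+1},\lambda^{k+1})\le C2^{-k}$ for large $k$. Summing the sample bounds gives $N_{k+1}=O(k^82^{ak})$. If $N_k\le N<N_{k+1}$, then $N\ge4^k$, so $k\le\log N$. Hence $2^{-ak}=O(N^{-1}\log^8N)$, which is (14).

**Limit points.** By Lemma 2.1, $u^{k+1}\in S$ for large $k$, and $p(u^k)\to0$. So the sequence is bounded and its limit points are feasible.

Let $i\in\mathcal I$. Then $\lambda_i^{k+1}\ge0$. If $\lambda_i^{k+1}>0$ and $h_i(u^{k+1})<0$, then (6) gives $\lambda_i^{k+1}\le\beta$ and $|h_i(u^{k+1})|\le\beta/\mu_k$. Thus

$$
\big|\lambda_i^{k+1}\min\{h_i(u^{k+1}),0\}\big|\le\beta^2/\mu_k\to0 .
$$

Together with (10), this shows that all limit points are AKKT points. Primal–dual limit points are KKT points because $r$ is continuous.

Put $\nu^k=(1,\lambda^k)/\|(1,\lambda^k)\|$. By (4) and (10), every subsequence of $(u^k,\nu^k)$ satisfies the hypotheses of Assumption 3(i). Under that assumption, $(u^k)$ is therefore relatively compact, and all limit points of $(u^k,\nu^k)$ are Fritz John pairs. If $(\lambda^k)$ is unbounded, one of these pairs has $\nu_0=0$, so MFCQ fails at a limit point. This completes (i) and (ii).

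**Smooth data.** The number $q$ does not depend on $\sigma$. Applying (ii) for every $\sigma\ge m$ gives the first claim of (iii).

For the second claim, let $k_0(m)$ be the threshold of Theorem 2.1 for $\sigma=m$ and the exponent (11). We may take it to be strictly increasing in $m$. Let $\bar m_k$ be the largest $m$ with $k_0(m)\le k$, or $1$ if there is none. For large $k$, Theorem 2.1 applies to iteration $k$ with the exponent

$$
2+\frac{2q+2n+1}{m_k}\to2 .
$$

The Borel–Cantelli lemma now gives $N_k\le2^{(2+o(1))k}$ almost surely. The constant in (5) does not depend on the order, so again $r(u^{k+1},\lambda^{k+1})\le C2^{-k}$ for large $k$. The claim follows. ∎

**Remark.** For $m=1$, the proof of (i) uses second derivatives only through the Lipschitz continuity of the gradients, which is the smoothness assumed in [11]. If $u^k\to\hat u$ and the error bound assumed in [11, Theorem 2.3] holds at $(\hat u,\hat\lambda)$, then the distance of the iterates to $(\hat u,\hat\lambda)$ inherits the rates above. No relative accuracy of the inner loop has to be assumed.

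The exponent $1/2$ cannot be improved, whatever the constraints are. We show this by a standard Bayesian reduction to estimating a Gaussian mean.

**Theorem 2.3.** *Let $\mathcal U$ be a Hilbert space, let $j$ and $h$ be $C^1$, and let $e$ be a unit vector. For $t\in\mathbb R$, consider (P) with the integrand*

$$
J_t(u,\xi)=j(u)+(t+\xi)\langle e,u\rangle,
$$

*where $\xi$ is standard normal, and let $r_t$ be its KKT residual. Consider any randomized method that knows $j$, $h$ and $e$, but not $t$, and that reports $(u_N,\lambda_N)$ after $N$ samples. For Lebesgue almost every $t$, the event $\sqrt N\,r_t(u_N,\lambda_N)\to0$ has probability zero.*

*Proof.* Let $\mathcal L$ be the Lagrangian for $t=0$, and put $\hat t_N=-\langle\nabla_u\mathcal L(u_N,\lambda_N),e\rangle$. Then $r_t(u_N,\lambda_N)\ge|t-\hat t_N|$. The number $\hat t_N$ is a function of $t+\xi_1,\dots,t+\xi_N$ and of independent randomness.

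Give $t$ a standard normal prior. Its posterior is normal with variance $1/(N+1)$. Hence

$$
\mathbb P\big(\sqrt{N+1}\,|t-\hat t_N|\le\delta\big)\le\delta\qquad\text{for all }N\text{ and all }\delta>0 .
$$

By Fatou's lemma, the event in the theorem has joint probability at most $\delta$. Let $\delta\to0$ and apply Fubini's theorem. ∎

## 3 Application to Shape Optimization

We first give a criterion for the assumptions in infinite dimensions. Recall that $h_0=j$.

**Lemma 3.1.** *Let $\mathcal U=X$ be a separable Hilbert space, and let $\iota:X\to Z$ be a compact linear map into a Banach space. Suppose that*

$$
h_i(u)=\tfrac{\alpha_i}2\|u\|^2+\tilde h_i(\iota u),\qquad\tilde h_i\in C^\infty(Z),\qquad 0\le i\le n,
$$

*where all $\alpha_i\ge0$, and $\alpha_i=0$ for $i\in\mathcal E$. Suppose also that $j$ has bounded sublevel sets and that $\alpha(\nu):=\sum_i\nu_i\alpha_i>0$ at every Fritz John pair. Then Assumptions 1, 2(iii) and 3 hold, and Assumption 2(i) holds for every $\sigma$.*

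*Proof.* Assumptions 1 and 2(iii) are clear. The map $\iota$ sends bounded sets into compact sets, on which all derivatives of the $\tilde h_i$ are bounded. This gives Assumption 2(i). Next,

$$
\nabla F_\nu(u)=\alpha(\nu)u+\sum_i\nu_i\,\iota^*\tilde h_i'(\iota u). \tag{15}
$$

The Hessian is thus $\alpha(\nu)$ times the identity plus a compact operator. This proves Assumption 3(ii).

Take a sequence as in Assumption 3(i). Along a subsequence, $u_l\rightharpoonup u$, $\iota u_l\to\iota u$ and $\nu^l\to\nu$. If $\alpha(\nu)>0$, then (15) shows that $u_l$ converges strongly.

Suppose that $\alpha(\nu)=0$. Then $\nu_i=0$ whenever $\alpha_i>0$. Every $h_i$ is sequentially weakly lower semicontinuous, and those with $\alpha_i=0$ are sequentially weakly continuous. So $u$ is feasible and $\nu_ih_i(u)=0$ for $i\ge1$. Passing to the limit in (15) gives $\nabla F_\nu(u)=0$. Thus $(u,\nu)$ is a Fritz John pair with $\alpha(\nu)=0$, which was excluded. ∎

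**A tracking problem with volume and perimeter constraints.** Take $X=H^2(S^1)$ and $Z=C^1(S^1)$. A function $u\in Z$ describes the star-shaped domain

$$
D_u=\{se^{\mathrm i\varphi}:0\le s<e^{u(\varphi)}\}\subset\mathbb R^2 .
$$

Let $\bar y,\phi_1,\dots,\phi_L\in C^\infty(\mathbb R^2)$, and let $\xi\in\mathbb R^L$ have a finite fourth moment. Let $y_{u,\xi}\in H_0^1(D_u)$ solve $-\Delta y=\sum_l\xi_l\phi_l$. For positive numbers $\alpha_0$, $V$ and $\mathcal P$ with $\mathcal P^2>4\pi V$, consider

$$
J(u,\xi)=\int_{D_u}(y_{u,\xi}-\bar y)^2\,dx+\frac{\alpha_0}2\|u\|_{H^2}^2,
$$

$$
h_1(u)=V-\operatorname{vol}(D_u),\qquad h_2(u)=\operatorname{peri}(D_u)-\mathcal P .
$$

A centered disc of area $V$ is feasible, and $j$ is coercive. The functionals $\operatorname{vol}(D_u)=\frac12\int e^{2u}$ and $\operatorname{peri}(D_u)=\int e^u\sqrt{1+u'^2}$ are smooth on $Z$.

To treat the tracking term, pull the PDE back to the unit disc by the bi-Lipschitz map $x\mapsto e^{u(x/|x|)}x$, whose Jacobian determinant is $e^{2u}$. The transformed coefficients and data depend smoothly on $u\in Z$ as elements of $L^\infty$, and the transformed operator is coercive. Operator inversion is smooth, so the tracking term is smooth on $Z$. It is a quadratic polynomial in $\xi$ with smooth coefficients, which gives Assumption 2(ii).

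It remains to exclude Fritz John pairs with $\nu_0=0$. Such a pair satisfies $\nu_1\operatorname{vol}'=\nu_2\operatorname{peri}'$. Testing with the constant function $1$ gives $2\nu_1\operatorname{vol}=\nu_2\operatorname{peri}$. So both multipliers are positive and both constraints are active. The first variation formulas then show that $\partial D_u$ has constant curvature. Hence $D_u$ is a disc and $\mathcal P^2=4\pi V$, a contradiction.

All parts of Theorem 2.2 therefore apply. Almost surely, the primal–dual sequence is relatively compact in $H^2(S^1)\times\mathbb R^2$, and its limit points are KKT points. With slowly increasing orders, $r[N]\le N^{-1/2+o(1)}$. Nothing is assumed about the definiteness of the shape Hessian.

**A problem without multipliers.** Equality in the isoperimetric inequality destroys MFCQ. The experiment in [11] comes close to this case, since its second shape has $\mathcal P^2/(4\pi V)\approx1.001$. The following model has exact equality.

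Take the real Hilbert space $X=H^1(S^1,\mathbb C)$ of closed plane curves $u=\sum_l a_le^{\mathrm il\varphi}$, and let $Z=H^{1/2}(S^1,\mathbb C)$. We bound the signed area from below and the Dirichlet energy from above:

$$
h_1(u)=\pi-\pi\sum_ll|a_l|^2\le0,\qquad h_2(u)=\tfrac12\int|u'|^2-\pi=\pi\sum_ll^2|a_l|^2-\pi\le0 .
$$

The feasible curves are exactly the circles $a_0+a_1e^{\mathrm i\varphi}$ with $|a_1|=1$. For a real random variable $\xi$ with mean $1$ and finite variance, let

$$
J(u,\xi)=\tfrac12\|u\|_{H^1}^2+\tfrac12\|u-\xi e^{2\mathrm i\varphi}\|_{L^2}^2 .
$$

Here $\alpha_0=\alpha_2=1$ and $\alpha_1=0$. Since $\nabla h_1\ne0$ on the feasible set, Lemma 3.1 applies, and Assumption 2(ii) is immediate.

At a feasible curve, both constraints have derivative zero in the direction $e^{2\mathrm i\varphi}$, while $j$ has derivative $-2\pi$. So this problem has no KKT point at all. Nevertheless, Theorem 2.2 gives feasible AKKT limit points and $r[N]\le N^{-1/2+o(1)}$, with diverging multipliers.

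Adding a linear functional to the objective preserves the hypotheses of Lemma 3.1 in both examples, with $Z$ replaced by $Z\times\mathbb R$. The lower bound of Theorem 2.3 therefore holds within the class covered by Theorem 2.2(iii).

## 4 Conclusion

We have strengthened the convergence theorem of [11] to a global, almost sure rate in the number of samples. For smooth Fredholm problems its exponent is optimal. Boundedness of the iterates and the existence and feasibility of limit points are now conclusions, and no injectivity radius is needed.

The result has a price. It uses a different inner loop, a growing penalty, coercivity and a feasible starting point, although finding such a point requires no samples. Its constants are not uniform over problems, and we make no claim about practical performance. We have not proved convergence of the whole sequence, and we have not decided whether the factor $N^{o(1)}$ can be reduced to a logarithmic one. Finally, the analysis requires a strong metric, so it does not cover the Steklov–Poincaré metric used in the experiments of [11].
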